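\documentclass[oneside,english,final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cn}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}
\title{Max-min and min-max approximation of the matrix exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The worst-case error of the best approximation of $f(A)b$ from a Krylov subspace is a max-min value. It is bounded by a min-max value, the error of the best polynomial approximation of $f(A)$ in the spectral norm. We show that the degree needed in the second problem cannot be bounded in terms of the degree needed in the first, even for the exponential of a matrix of norm at most one with its field of values in the closed right half plane. For $0<\eps\le 1/2$ and $t\ge C\log^4(1/\eps)$, with an absolute constant $C$, we construct a real matrix $A$ of this kind, depending on $\eps$ and $t$, with two properties. For every unit vector $b$, the vector $e^{-tA}b$ is within $\eps$ of its Krylov subspace of dimension $O(\log^3(1/\eps))$. Every polynomial of degree at most $t/(C\log(1/\eps))$ approximates $e^{-tA}$ with an error of at least $0.99$. More generally, the max-min and min-max values of any normalized spectral approximation problem can be reproduced, to any prescribed accuracy, by such exponentials. We also prove that the gap is always confined to few singular values: for every real or complex $k$-dimensional matrix subspace, the max-min value is at least the infimum of the $k$th singular value of the error.
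\end{abstract}

\begin{keyword}
matrix approximation problems \sep matrix exponential \sep Krylov subspaces \sep worst-case convergence \sep singular values
\MSC[2020] 41A50\sep 49K35\sep 65F60
\end{keyword}
\end{frontmatter}

\section{Introduction}

A matrix can be approximated from a subspace in two ways, depending on whether the approximation is chosen before or after one knows the vector to which it will be applied. To be precise, let $\F\in\{\R,\C\}$, let $Y\in\F^{n\times n}$, and let $\X\subset\F^{n\times n}$ be a subspace. We define
\begin{align*}
\mu_\infty(Y,\X)&\equiv\min_{X\in\X}\|Y-X\|_2,\\
\mu_m(Y,\X)&\equiv\max_{\substack{V\in\F^{n\times m}\\ \|V\|_F=1}}\ \min_{X\in\X}\|(Y-X)V\|_F,\quad m=1,2,\dots,
\end{align*}
where $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and the Frobenius norm. Then $\mu_1\le\mu_2\le\dots\le\mu_\infty$. The number $\mu_\infty$ is the \emph{min-max value} of the spectral approximation problem, and $\mu_1$ is its \emph{max-min value}. The number $\mu_m$ is the max-min value of the problem with $m$ copies, in which $Y-X$ is replaced by $I_m\otimes(Y-X)$. Our starting point is the paper of Faber, Liesen and Tich\'y~\cite{FLT25}, who characterize the equality $\mu_1=\mu_\infty$ by means of generalized fields of values.

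The best known special case is $Y=I$ and $\X=\mathrm{span}\{A,\dots,A^k\}$. Here $\mu_1$ and $\mu_\infty$ are the worst-case and the ideal GMRES value, and the question whether they agree goes back to Greenbaum and Trefethen~\cite{GT94}. They agree if $k=1$ or if $A$ is normal~\cite{GG94,Jou94}. Counterexamples were given in~\cite{FJKM96,FLT13,Toh97}, and Toh~\cite{Toh97} showed that the ratio of the two values at a given step can be arbitrarily small.

It is pointed out in~\cite[Section~4]{FLT25} that the same question arises for the more general polynomial approximation problems of~\cite{LT09}. We study it for matrix functions. Let $\mathcal{P}_k(A)$ be the space of all polynomials in $A$ of degree at most $k$ with coefficients in $\F$, and put
$$
\Psi_k^{(m)}(f,A)\equiv\mu_m(f(A),\mathcal{P}_k(A)),\quad
\Psi_k\equiv\Psi_k^{(1)},\quad \Phi_k\equiv\Psi_k^{(\infty)}.
$$
Thus $\Psi_k$ is the largest distance of $f(A)b$ from $\mathrm{span}\{b,Ab,\dots,A^kb\}$ over all unit vectors $b$, and $\Phi_k$ is the error of the best polynomial approximation of $f(A)$.

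For normal matrices we have $\Psi_k=\Phi_k$; see~\cite{LT14}. The classical a priori bounds for Krylov approximations of the exponential~\cite{BR09,HL97,Saa92} use a polynomial that does not depend on $b$, and hence they bound $\Phi_k$ as well. For Hermitian matrices there are also direct comparisons of the Lanczos method with the best approximation from the Krylov subspace; see~\cite{CP26} and its references. For nonnormal matrices one would like to know how much is lost by passing from $\Psi_k$ to $\Phi_k$. A gap at a single step would matter little if a moderate increase of the degree closed it. One might expect this at least for \emph{accretive} matrices, i.e., when $A+A^H$ is positive semidefinite, so that $\|e^{-tA}\|_2\le1$ for all $t\ge0$.

We show that this expectation is wrong. For $0<\eps\le1/2$ and $t\ge C\log^4(1/\eps)$ there is a real accretive matrix $A$ with $\|A\|_2\le1$, depending on $\eps$ and $t$, such that for $f(z)=e^{-tz}$,
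\begin{equation}\label{eqn:intro}
\Psi_k\le\eps\quad\mbox{if }k\ge C\log^3(1/\eps),\qquad
\Phi_k\ge0.99\quad\mbox{if }k\le\frac{t}{C\log(1/\eps)}.
\end{equation}
The first degree does not depend on $t$. The second is as large as possible up to the factor $C\log(1/\eps)$. The same holds with $\Psi_k^{(m)}$ in place of $\Psi_k$ for any fixed finite $m$, with $C$ depending on $m$. These are statements about the best approximation from the Krylov subspace, not about the Arnoldi method.

In Section~\ref{sec:sing} we prove a lower bound on the max-min value that holds for every $Y$ and $\X$. It shows that a matrix of small rank is responsible for the whole gap. In Section~\ref{sec:embed} we place an arbitrary spectral approximation problem in a corner of a matrix function. This gives a separation for every analytic function that is not a polynomial, but with matrices of very large norm. Section~\ref{sec:exp} contains the main result, Theorem~\ref{thm:main}, which carries out such an embedding for the exponential of an accretive matrix and implies~\eqref{eqn:intro}.

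\section{A singular value bound for the max-min problem}\label{sec:sing}

We write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values of $M\in\F^{n\times n}$, with $\sigma_j(M)=0$ for $j>n$. For $k=1$ the following theorem is the known equality $\mu_1=\mu_\infty$; see~\cite{FLT25,GG94,Jou94}. For $\mu_1=0$ it is closely related to the rank bounds for locally linearly dependent operators in~\cite{MS02}. The idea of comparing the inertia of a family of quadratic forms with the dimension of the family by a topological argument is due to Agrachev; see~\cite{AL12}.

\begin{thm}\label{thm:sing}
If $Y\in\F^{n\times n}$ and $\X\subset\F^{n\times n}$ is a subspace of dimension $k\ge1$, then
$$
\inf_{X\in\X}\sigma_k(Y-X)\;\le\;\mu_1(Y,\X)\;\le\;\min_{X\in\X}\sigma_1(Y-X).
$$
\end{thm}

\begin{proof}
Only the first inequality needs a proof. Let $c>\mu_1(Y,\X)$, and suppose that $\sigma_k(Y-X)\ge c$ for all $X\in\X$. Let $\Omega$ be the unit sphere of $\F^n$, and put $r\equiv n-k$ and $e\equiv\dim_\R\F$. We construct a self-map of $\Omega$ and count the preimages of a point in two ways.

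Fix $c'$ with $\mu_1<c'<c$. By compactness there is a finite subset of $\X$ such that each $v\in\Omega$ satisfies $\|(Y-X)v\|_2<c'$ for one of its elements. Hence, for small $\kappa>0$, the unique minimizer $X(v)\in\X$ of $\|(Y-X)v\|_2^2+\kappa\|X\|_F^2$ satisfies
\begin{equation}\label{eqn:sel}
\|(Y-X(v))v\|_2<c\quad\mbox{for all }v\in\Omega.
\end{equation}
It depends smoothly on $v$. Let $\varphi$ be a smooth function on $\R$ with compact support that is positive on $[0,c^2)$ and zero on $[c^2,\infty)$. The positive semidefinite matrix
$$P(X)\equiv\varphi\big((Y-X)^H(Y-X)\big)$$
depends smoothly on $X$. Its range is spanned by the right singular vectors of $Y-X$ with singular values below $c$, so its rank is at most $r$. By \eqref{eqn:sel} we have $v^HP(X(v))v>0$. Therefore $r\ge1$ and $\tau\equiv\min_{v\in\Omega}\|P(X(v))v\|_2>0$, and the smooth map
$$g:\Omega\to\Omega,\qquad g(v)\equiv P(X(v))v/\|P(X(v))v\|_2,$$
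is homotopic to the identity. Every regular value of $g$ thus has an odd number of preimages.

The set $U\equiv\{X\in\X:\mathrm{rank}\,P(X)=r\}$ is open, and
$$\mathcal M\equiv\{(X,w):X\in U,\ w\in\Omega\cap\mathrm{range}\,P(X)\}$$
is a smooth sphere bundle over $U$ of dimension $ek+er-1=\dim\Omega$. The map $H(v)\equiv(X(v),g(v))$ from the open set $\{v\in\Omega:X(v)\in U\}$ to $\mathcal M$ is smooth. It is proper, since the preimage of a compact set is closed in $\Omega$.

We claim that $H$ omits a point of each connected component $\mathcal M_0$ of $\mathcal M$. Such a component lies over a component $U_0$ of $U$, and it contains $(X,w)$ or $(X,-w)$ whenever $X\in U_0$ and $(X,w)\in\mathcal M$. If $U_0=\X$, the claim holds because $X(v)$ is bounded. Otherwise $U_0$ has a boundary point, at which the rank of $P$ is less than $r$. Near this point we find $X\in U_0$ such that $P(X)$ has a unit eigenvector $w$ with an eigenvalue in $(0,\tau)$. If $H(v)=(X,\pm w)$, then $\|P(X)v\|_2=|w^HP(X)v|<\tau$, which is impossible. This proves the claim. The mod~2 degree of $H$ is therefore zero over each component, so every regular value of $H$ has an even number of preimages.

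Finally, the set $\{(X,w):X\in\X\setminus U,\ w\in\mathrm{range}\,P(X)\}$ is semialgebraic, by the description of the range given above. Its dimension is at most $ek+e(r-1)<en$. Its projection to $\F^n$ is thus a cone of measure zero; see~\cite[Section~2.8]{BCR98}. By Sard's theorem, $g$ has a regular value $w$ outside this cone. Then $g^{-1}(w)$ is the disjoint union of the sets $H^{-1}(X,w)$ with $(X,w)\in\mathcal M$. Each such $(X,w)$ is a regular value of $H$, because $g$ factors through $H$ and the dimensions agree. Hence $g^{-1}(w)$ has an even number of elements, which is a contradiction.
\end{proof}

\begin{cor}\label{cor:sing}
\begin{itemize}
\item[$(1)$] If $m\ge\dim\X$, then $\mu_m(Y,\X)=\mu_\infty(Y,\X)$.
\item[$(2)$] If $c>\Psi_k(f,A)$, then there are a polynomial $p$ of degree at most $k$ and a matrix $L$ of rank at most $k$ with $\|f(A)-p(A)-L\|_2<c$.
\end{itemize}
\end{cor}

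\begin{proof}
For (1), apply Theorem~\ref{thm:sing} to the problem with $m$ copies, and use $\sigma_k(I_m\otimes M)=\sigma_1(M)$ for $m\ge k$. For (2), note that $\dim\mathcal P_k(A)\le k+1$, and truncate a singular value decomposition.
\end{proof}

Part (1) also follows from the rank bounds for semidefinite programs in~\cite{Pat98}. We will use it to deduce statements for $m=\infty$ from those for finite $m$. The next example shows that over $\C$ the index $k$ in Theorem~\ref{thm:sing} is asymptotically within a factor of two of the best possible one.

\begin{example}
Let $\F=\C$, $n\ge2$ and $k=2n-1$, and let $Y$ and $\X$ be generic. The matrices of rank at most one form a cone of dimension $2n-1$, which meets the orthogonal complement of $\X$ only in zero. Hence $\X v=\C^n$ for all $v\ne0$, and $\mu_1=0$. For $j=\lceil\sqrt{2n}\,\rceil$, the matrices of rank at most $n-j$ form a cone of codimension $j^2\ge2n$, which meets $\X+\mathrm{span}\{Y\}$ only in zero. Therefore $\inf_{X\in\X}\sigma_{n-j+1}(Y-X)>0$.
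\end{example}

Our second example is standard in the theory of transitive matrix spaces; cf.~\cite{Azo86}.

\begin{example}\label{ex:trace}
Let $Y=I_d$, and let $\X$ consist of the $d\times d$ matrices with trace zero. Since $\|I_d-X\|_2\ge|\mathrm{trace}(I_d-X)|/d=1$, we have $\mu_\infty=1$. If $V\in\F^{d\times m}$ with $m<d$, choose a unit vector $y$ with $y^HV=0$. Then $X=I_d-d\,yy^H$ lies in $\X$, and $(I_d-X)V=0$. Hence $\mu_m=0$ for $m<d$.

The case $d=3$ shows that the identity $\mu_2=\mu_\infty$, which is stated at the end of Section~4 in the June 2025 version of~\cite{FLT25}, does not hold in general. The proof given there represents a point of a convex hull by two points of the underlying set, and more points may be needed.
\end{example}

\section{Spectral approximation problems inside matrix functions}\label{sec:embed}

We next build a matrix $A$ for which a corner of $h(A)$ is a linear combination of prescribed matrices. The idea of placing an operator space in a corner of a singly generated algebra was used by Wogen~\cite{Wog87}. We need a finite-dimensional version that preserves norm bounds and accretivity.

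\begin{defn}
Let $\theta\in\F$. A square matrix of order at least two is called a \emph{$\theta$-link} if its first row is $[\theta,0,\dots,0]$ and its last column is $[0,\dots,0,\theta]^T$.
\end{defn}

We write $\cn{M}$ for the lower left entry of a matrix $M$, and $E$ for a square matrix whose only nonzero entry is $\cn{E}=1$. For a $d\times d$ matrix $Z$, we denote by $\widehat Z$ a square matrix with lower left block $Z$ and zeros elsewhere. The orders of $E$ and $\widehat Z$ will be clear from the context.

\begin{lem}\label{lem:glue}
Let $B_0,\dots,B_J$ be $\theta$-links over $\F$ of orders $n_0,\dots,n_J$. Let $Z_0,\dots,Z_J\in\F^{d\times d}$ satisfy $\|Z_j\|_2\le1$, and let $\omega_0,\dots,\omega_J>0$ have sum one. Then there is a matrix $A$ over $\F$, of order between $2d$ and $d\sum_jn_j$, whose eigenvalues are among those of the $B_j$, such that the following holds for every function $h$ that is analytic near the eigenvalues of the $B_j$:
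\begin{itemize}
\item[$(1)$] The lower left $d\times d$ block of $h(A)$ is $\sum_j\omega_j\cn{h(B_j)}Z_j$.
\item[$(2)$] For all scalars $\xi_0,\dots,\xi_J$,
$$\Big\|h(A)-\sum_j\omega_j\xi_j\widehat Z_j\Big\|_2\le\max_j\|h(B_j)-\xi_jE\|_2.$$
\item[$(3)$] We have $\|A\|_2\le\max_j\|B_j\|_2$, and $A$ is accretive if all $B_j$ are.
\end{itemize}
\end{lem}

\begin{proof}
Let $B$ be the direct sum of the matrices $B_j\otimes I_d$. We arrange its coordinates in three groups: those belonging to the first indices of the links, those belonging to the interior indices, and those belonging to the last indices. Then the first block row and the last block column of $N\equiv B-\theta I$ are zero. Put
$$
W\equiv\mathrm{diag}(W_1,I,W_3),\quad
W_1\equiv\begin{bmatrix}\sqrt{\omega_0}\,I_d\\ \vdots\\ \sqrt{\omega_J}\,I_d\end{bmatrix},\quad
W_3\equiv\begin{bmatrix}\sqrt{\omega_0}\,Z_0^H\\ \vdots\\ \sqrt{\omega_J}\,Z_J^H\end{bmatrix},
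$$
so that $\|W\|_2\le1$, and define $A\equiv\theta I+W^HNW$. The matrix $WW^H$ is block diagonal with middle block $I$, which gives $NWW^HN=N^2$. For every polynomial $h$ we therefore obtain
\begin{equation}\label{eqn:compress}
h(A)=W^Hh(B)W+h(\theta)(I-W^HW)=Q^H\begin{bmatrix}h(B)&0\\0&h(\theta)I\end{bmatrix}Q,
\end{equation}
where $Q^H\equiv[W^H,\,(I-W^HW)^{1/2}]$ and $Q^HQ=I$. In particular, the minimal polynomial of $B$ annihilates $A$, and \eqref{eqn:compress} extends to analytic $h$ by Hermite interpolation.

Since $I-W^HW$ is block diagonal, (1) follows from \eqref{eqn:compress}. If $B'$ is the direct sum of the matrices $\xi_jE\otimes I_d$, arranged like $B$, then $W^HB'W=\sum_j\omega_j\xi_j\widehat Z_j$. The left hand side of (2) is thus at most $\max\{\|h(B)-B'\|_2,|h(\theta)|\}$. This proves (2), because $h(\theta)$ is the $(1,1)$ entry of $h(B_0)-\xi_0E$. Finally, (3) follows from \eqref{eqn:compress} with $h(z)=z$, since $\theta$ is a diagonal entry of $B_0$.
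\end{proof}

The minimizers in a max-min problem need not be bounded. The next lemma bounds approximate minimizers.

\begin{lem}\label{lem:coef}
Let $Y\in\F^{d\times d}$ and $\X=\mathrm{span}\{X_1,\dots,X_J\}\subset\F^{d\times d}$. There is a constant $C$ such that for all $m\ge1$, all $0<\eps\le1/2$, and all $S\in\F^{d\times m}$ with $\|S\|_F\le1$, some $x\in\F^J$ satisfies
$$\|x\|_2\le\eps^{-C}\quad\mbox{and}\quad\Big\|\Big(Y-\sum_jx_jX_j\Big)S\Big\|_F<\mu_m(Y,\X)+\eps.$$
\end{lem}

\begin{proof}
The norm $\|(Y-X)S\|_F$ depends on $S$ only through $SS^H$, so it suffices to consider each $m\le d$ separately. For fixed $\eps$ and $x$, the second inequality defines an open set of matrices $S$. These sets cover the unit ball, and hence finitely many of them do. The infimum $K(\eps)$ of all bounds on $\|x\|_2$ that work for every $S$ is therefore finite. It is a nonincreasing function of $\eps$, and it is semialgebraic by the Tarski--Seidenberg theorem. Such a function grows at most polynomially in $1/\eps$; see~\cite[Proposition~2.6.1]{BCR98}.
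\end{proof}

If there is no restriction on $A$, scaled Jordan blocks can serve as links.

\begin{thm}\label{thm:general}
Let $f(z)=\sum_if_i(z-\theta)^i$, with $\theta,f_i\in\F$, be analytic near $\theta$ and not a polynomial. Let $Y,X_1,\dots,X_J\in\F^{d\times d}$ and $\X_k\equiv\mathrm{span}\{X_1,\dots,X_k\}$. For every $0<\eps\le1$ there are a matrix $A$ over $\F$ and a number $c>0$ such that
$$\mu_m(Y,\X_k)\le c^{-1}\Psi_k^{(m)}(f,A)\le\mu_m(Y,\X_k)+\eps$$
for $k=1,\dots,J$ and $m=1,2,\dots,\infty$.
\end{thm}

\begin{proof}
By Corollary~\ref{cor:sing} we may assume that $m$ is finite. Choose $\nu_0>J$ with $f_{\nu_0}\ne0$, and put $\nu_j\equiv j$ for $j\ge1$. For $M\ge1$, let $B_j$ be the lower bidiagonal matrix of order $\nu_j+1$ with diagonal entries $\theta$ and subdiagonal entries $M^{1/\nu_j}$. We apply Lemma~\ref{lem:glue} with equal weights and
$$Z_0\equiv\frac{\kappa}{f_{\nu_0}}\Big(Y-\sum_{j=1}^Jf_jX_j\Big),\qquad Z_j\equiv\kappa X_j\quad(j\ge1),$$
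where $\kappa>0$ is so small that all $\|Z_j\|_2\le1$. Put $c\equiv\kappa M/(J+1)$.

Let $h=f-\sum_{i=0}^kx_i(z-\theta)^i$ have the Taylor coefficients $h_i$. Then $\cn{h(B_j)}=Mh_{\nu_j}$, so the lower left block of $h(A)$ is $Z=c(Y-\sum_{j=1}^kx_jX_j)$. The lower bound follows by taking matrices $V$ that vanish outside their first $d$ rows. For the upper bound, let $S$ consist of the first $d$ rows of a given $V$. Put $x_0=0$, and choose $x_1,\dots,x_k$ by Lemma~\ref{lem:coef} with tolerance $\eps/2$. Then $\|h(B_j)-Mh_{\nu_j}E\|_2=O(M^{1-1/\nu_0})$, uniformly in $V$ and $m$. For large $M$, Lemma~\ref{lem:glue} gives $\|h(A)-\widehat Z\|_2\le c\eps/2$.
\end{proof}

For instance, let $Y=I_2$, let $X_1,X_2,X_3$ span the matrices with trace zero, and let $X_4=\dots=X_J=0$. Then Example~\ref{ex:trace} yields $\Psi_3\le\eps\Phi_J$ with $\Phi_J>0$, where $J\ge3$ is arbitrary.

\section{The exponential of an accretive matrix}\label{sec:exp}

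In the proof of Theorem~\ref{thm:general} the corner dominates because the links amplify vectors enormously. The exponential of an accretive matrix amplifies nothing, and so we need different links. One long link will carry its first basis vector to its last one in a given time $T$, almost without loss. A normal block will prevent polynomials of degree at most $T$ from imitating this link. Finally, $J$ short links will have negligible exponentials, while polynomials of small degree can give their corner entries any prescribed values.

We fix $0<\delta<1$ and an integer $J\ge1$. In the following three lemmas, $\lambda$ is sufficiently large in terms of $\delta$ and $J$, and
\begin{equation}\label{eqn:par}
T\ge\lambda^3,\qquad\eta\equiv e^{-\lambda},\qquad\theta\equiv\delta/\lambda,\qquad\rho\equiv25\lambda,\qquad R\equiv50\rho.
\end{equation}
In these lemmas $C$ denotes constants that depend only on $\delta$ and $J$.

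The long link uses two classical tools of function theory, for which we refer to~\cite{Nik86}. One is the triangular model of a finite Blaschke product. The other is Frostman's device of giving an inner function zeros by subtracting a small constant. We keep only the zeros in a bounded region, which makes the norm of the link independent of $T$.

\begin{lem}\label{lem:slow}
There are a real accretive $\theta$-link $B_0$ of order at most $2T+7$ and a real number $a$ such that
$$\|B_0\|_2\le\rho,\qquad\|e^{-TB_0}-aE\|_2\le3\eta,\qquad(1-\eta)^2(1-\delta/2)\le|a|\le1.$$
\end{lem}

\begin{proof}
Put $s_1\equiv\lambda/\theta$, $s_2\equiv T-s_1$ and $\gamma\equiv\lambda/s_2$. For large $\lambda$ we have $1\le s_1<T/2<s_2$, and thus $\gamma<\theta$. The function
$$g(z)\equiv(e^{-s_1z}-\eta)(e^{-s_2z}-\eta)$$
has the zeros $(\lambda+2\pi\mathrm{i}j)/s$, where $s\in\{s_1,s_2\}$ and $j\in\mathbb Z$. They are simple, and $\theta$ is one of them. Let $\mathcal Z$ be the set of zeros with $|j|\le\lceil s\rceil$ other than $\theta$, and let $\mathcal Z'$ be the set of zeros with $|j|>\lceil s\rceil$. Then $\mathcal Z$ has at most $2T+5$ elements, and
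\begin{equation}\label{eqn:zeros}
\max_{\zeta\in\mathcal Z}|\zeta|\le1+4\pi,\qquad\theta+\sum_{\zeta\in\mathcal Z}\re\zeta\le10\lambda.
\end{equation}

The set $\mathcal Z$ consists of $\gamma$ and of pairs $\zeta,\overline\zeta$ of nonreal numbers. With $\gamma$ we associate $D_1\equiv[\gamma]$ and $\beta_1\equiv[\sqrt{2\gamma}]$, and with the pairs we associate
$$D_i\equiv\begin{bmatrix}2\re\zeta&|\zeta|\\-|\zeta|&0\end{bmatrix},\qquad\beta_i\equiv\begin{bmatrix}2\sqrt{\re\zeta}\\0\end{bmatrix},\qquad i=2,3,\dots.$$
Let $\beta$ be the vector with the parts $\beta_i$. Let $D$ be block lower triangular, with diagonal blocks $D_i$ and with the blocks $\beta_i\beta_l^T$ in the positions $i>l$. Then $D$ has the simple eigenvalues $\zeta\in\mathcal Z$, and $D+D^T=\beta\beta^T$. We define
$$
B_0\equiv\begin{bmatrix}\theta&0&0\\ \sqrt{2\theta}\,\beta&D&0\\ 2\theta&\sqrt{2\theta}\,\beta^T&\theta\end{bmatrix},\qquad
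w\equiv\begin{bmatrix}\sqrt{2\theta}\\ \beta\\ \sqrt{2\theta}\end{bmatrix}.
$$
Since $B_0+B_0^T=ww^T$, this $\theta$-link is accretive, and \eqref{eqn:zeros} gives $\|w\|_2^2=2\,\mathrm{trace}(B_0)\le20\lambda+2$. After removing the entries $\pm|\zeta|$, all entries of $B_0$ are bounded in modulus by those of $ww^T$. Hence $\|B_0\|_2\le1+4\pi+\|w\|_2^2\le\rho$.

The lower left entry of the resolvent is
\begin{equation}\label{eqn:res0}
\cn{(zI-B_0)^{-1}}=\frac{2\theta\,r(z)}{(z-\theta)^2},
\end{equation}
where, by the determinant formula for rank-one updates,
\begin{equation}\label{eqn:r}
r(z)\equiv1+\beta^T(zI-D)^{-1}\beta=\frac{\det(zI+D^T)}{\det(zI-D)}=\prod_{\zeta\in\mathcal Z}\frac{z+\overline\zeta}{z-\zeta}.
\end{equation}
If we delete either the first or the last row and column of $B_0$, we obtain a matrix with simple eigenvalues, all of which are zeros of $g$. By block triangularity, $g(B_0)=aE$ for some real $a$. Cauchy's formula and \eqref{eqn:res0} yield $a=2\theta g'(\theta)r(\theta)$. Since $B_0$ is accretive,
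$$\|e^{-TB_0}-aE\|_2=\|\eta e^{-s_1B_0}+\eta e^{-s_2B_0}-\eta^2I\|_2\le3\eta.$$

It remains to estimate $a$. For $x>0$ the product formula for $\sinh$ gives
$$
\frac{|e^{-sx}-\eta|}{1-\eta e^{-sx}}=\frac{|\sinh((sx-\lambda)/2)|}{\sinh((sx+\lambda)/2)}=\prod_{j\in\mathbb Z}\frac{|sx-\lambda-2\pi\mathrm{i}j|}{|sx+\lambda-2\pi\mathrm{i}j|}.
$$
Using this for $s=s_1$ and $s=s_2$, we obtain
$$
|a|=\lim_{x\to\theta}|g(x)r(x)|\frac{x+\theta}{|x-\theta|}
=(1-\eta e^{-s_1\theta})(1-\eta e^{-s_2\theta})\prod_{\zeta\in\mathcal Z'}\Big|\frac{\theta-\zeta}{\theta+\overline\zeta}\Big|.
$$
For $\zeta=(\lambda+2\pi\mathrm{i}j)/s\in\mathcal Z'$ we have
$$1\ge\Big|\frac{\theta-\zeta}{\theta+\overline\zeta}\Big|\ge\Big|\frac{\theta-\zeta}{\theta+\overline\zeta}\Big|^2=1-\frac{4\theta\re\zeta}{|\theta+\overline\zeta|^2}\ge1-\frac{\delta s}{\pi^2j^2}.$$
Since $\sum_{|j|>\lceil s\rceil}j^{-2}\le2/s$, the product over $\mathcal Z'$ lies between $1-4\delta/\pi^2\ge1-\delta/2$ and $1$.
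\end{proof}

\begin{lem}\label{lem:normal}
Let $B_0$ be the link just constructed. There are a real, normal and accretive matrix $G$ of order at most $4T+6$ and a real unit vector $u$ such that $\|G\|_2\le5\rho$, $\|e^{-TG}\|_2\le\eta$, and
$$|\cn{p(B_0)}|\le\frac9\lambda\,\|p(G)u\|_2$$
for all complex polynomials $p$ of degree at most $T$.
\end{lem}

\begin{proof}
Let $\Gamma$ be the boundary of the rectangle $-\gamma\le\re z\le2\rho$, $|\im z|\le2\rho$. By \eqref{eqn:res0},
$$|\cn{p(B_0)}|\le\max_{\Gamma}|p|\cdot\frac1{2\pi}\int_\Gamma\frac{2\theta\,|r(z)|}{|z-\theta|^2}\,|dz|.$$
We show that the second factor is at most $3/\lambda$.

On the left side of $\Gamma$, where $z=-\gamma+\mathrm{i}y$, each factor of the product in \eqref{eqn:r} has modulus at most one. The part with $|y|>1$ thus contributes at most $2\theta/\pi$. If $|y|\le1$, then some $\zeta\in\mathcal Z$ satisfies $\re\zeta=\gamma$ and $|y-\im\zeta|\le\pi/s_2$. Its factor has modulus at most $\pi/(2\gamma s_2)=\pi/(2\lambda)$. Since $\int_\R2\theta(\theta^2+y^2)^{-1}dy=2\pi$, this part contributes at most $\pi/(2\lambda)$. On the other three sides we have $|z|\ge2\rho$, and hence $|r(z)|\le1+\|\beta\|_2^2/\rho\le2$ and $|z-\theta|\ge\rho$. Their total length is at most $9\rho$, so they contribute at most $18\theta/(\pi\rho)$. The three contributions add up to less than $3/\lambda$.

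Now let $K$ be the rectangle $\gamma\le\re z\le3\rho$, $|\im z|\le3\rho$. If $z\in\Gamma\setminus K$, then the disk with center $z_0=\gamma+\rho+\mathrm{i}\im z$ and radius $\rho$ lies in $K$, and $|z-z_0|\le\rho+2\gamma$. The maximum principle on the exterior of this disk gives
$$|p(z)|\le(1+2\gamma/\rho)^T\max_K|p|\le e^{4/25}\max_K|p|.$$
Consequently $|\cn{p(B_0)}|\le(6/\lambda)\max_K|p|$ whenever $\deg p\le T$.

Consider the space of these polynomials with the maximum norm on $K$. Its dual unit ball is the convex hull of the unimodular multiples of the point evaluations. By Carath\'eodory's theorem there are at most $2T+3$ points $z_i\in K$ and weights $\tau_i\ge0$ with sum one such that
$$|\cn{p(B_0)}|\le\frac6\lambda\sum_i\tau_i|p(z_i)|\quad\mbox{whenever }\deg p\le T.$$
We define
$$G\equiv\bigoplus_i\begin{bmatrix}\re z_i&-\im z_i\\ \im z_i&\re z_i\end{bmatrix},\qquad u\equiv\bigoplus_i\begin{bmatrix}\sqrt{\tau_i}\\0\end{bmatrix}.$$
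Then $\|p(G)u\|_2^2\ge\frac12\sum_i\tau_i|p(z_i)|^2$, and the asserted inequality follows from the Cauchy--Schwarz inequality and $6\sqrt2<9$. The matrix $G$ is normal with eigenvalues in $K$. This implies the other assertions, because $T\gamma\ge\lambda$.
\end{proof}

The short links rely on the fact that the resolvent of an accretive matrix can be exponentially large near $\theta$. A polynomial that is tiny near $\theta$ can therefore produce a corner entry equal to one.

\begin{lem}\label{lem:fast}
There are real accretive $\theta$-links $B_1,\dots,B_J$ of orders at most $C\lambda^3$ and real polynomials $p_1,\dots,p_J$ of degrees at most $C\lambda^3$ such that for $i,j=1,\dots,J$:
\begin{itemize}
\item[$(1)$] $\|B_j\|_2\le2R$ and $\|e^{-TB_j}\|_2\le\eta$.
\item[$(2)$] $|p_i(z)|\le\lambda^C\eta$ for $|z|\le5\rho$.
\item[$(3)$] $p_j(B_j)=E$, and $\|p_i(B_j)\|_2\le\lambda^C\eta$ for $i\ne j$.
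\end{itemize}
\end{lem}

\begin{proof}
Put
$$L\equiv\lceil\lambda R/\theta\rceil,\qquad L_j\equiv(J+1-j)L,\qquad\alpha\equiv R/(R-\theta).$$
Then $L\le2\lambda R/\theta\le C\lambda^3$. From $\theta/R\le\log\alpha\le2\theta/R$ we get $e^\lambda\le\alpha^L\le e^{4\lambda}$. Let
$$
\Delta_j\equiv\mathrm{diag}(\theta,\underbrace{R,\dots,R}_{L_j},\underbrace{\theta,\dots,\theta}_{j}),\qquad B_j\equiv\Delta_j^{1/2}(I-N)\Delta_j^{1/2},
$$
where $N$ has ones on the first subdiagonal and zeros elsewhere. Since $\|N\|_2=1$, the matrix $B_j$ is an accretive $\theta$-link with $\|B_j\|_2\le2R$. If $d_1,d_2,\dots$ are the diagonal entries of $\Delta_j$, then the lower triangular matrix $(zI-B_j)^{-1}$ has the entries
\begin{equation}\label{eqn:resj}
-\frac1{\sqrt{d_ld_{l'}}}\prod_{\nu=l'}^{l}\frac{d_\nu}{d_\nu-z},\qquad l\ge l'.
\end{equation}

(1) We apply Cauchy's formula on the boundary of the set $|z|\le3R$, $\re z\ge\theta/2$. On the circular part the resolvent has norm at most $1/R$. On the straight part we have $|\theta/(\theta-z)|\le2$ and $|R/(R-z)|\le\alpha$, so by \eqref{eqn:resj} its norm is at most $\lambda^C\alpha^{JL}$. Since $T\theta\ge\delta\lambda^2$, we obtain for large $\lambda$
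$$\|e^{-TB_j}\|_2\le\lambda^Ce^{4J\lambda-\delta\lambda^2/2}\le\eta.$$

(2) With $M\equiv JL$ we define
$$
q(w)\equiv(1-w)^M\sum_{\nu=0}^{M-1}\binom{M+\nu-1}{\nu}w^\nu,\qquad
p_i(z)\equiv\alpha^{-L_i}\Big(1-\frac z\theta\Big)^iq\Big(\frac{z-\theta}{R-\theta}\Big).
$$
The degree of $p_i$ is at most $J+2M$. The sum in $q$ is a truncated Taylor series of $(1-w)^{-M}$. Hence $q(0)=1$, and for $|w|\le1/8$,
$$|1-q(w)|\le\Big(\frac98\Big)^M\sum_{\nu\ge M}2^{M+\nu-1}8^{-\nu}=\frac23\Big(\frac9{16}\Big)^M\le1.$$
For $|z|\le5\rho$ we have $|z-\theta|\le(R-\theta)/8$, and therefore
\begin{equation}\label{eqn:pi}
|p_i(z)|\le\lambda^C\alpha^{-L_i}\le\lambda^C\eta.
\end{equation}

(3) Since $(z-R)^M$ divides $p_i$, the only possible pole of $p_i(z)(zI-B_j)^{-1}$ is $\theta$, and the residue there equals $p_i(B_j)$. By \eqref{eqn:resj},
$$\cn{(zI-B_j)^{-1}}=\frac1{z-\theta}\Big(\frac\theta{\theta-z}\Big)^j\Big(\frac R{R-z}\Big)^{L_j},$$
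and all other entries of the resolvent have poles of order at most $j$ at $\theta$. This shows that $p_j(B_j)=E$, and that $p_i(B_j)=0$ for $i>j$.

For $i<j$ we integrate over the circle $|z-\theta|=\theta/\lambda$. On this circle
$$\Big|\frac\theta{\theta-z}\Big|=\lambda,\qquad\Big|\frac R{R-z}\Big|\le\alpha\Big(1-\frac{2\theta}{\lambda R}\Big)^{-1},\qquad\Big(1-\frac{2\theta}{\lambda R}\Big)^{-JL}\le e^{8J}.$$
By \eqref{eqn:resj} the resolvent has norm at most $\lambda^C\alpha^{L_j}$ there. Together with \eqref{eqn:pi} this yields $\|p_i(B_j)\|_2\le\lambda^C\alpha^{L_j-L_i}\le\lambda^C\eta$.
\end{proof}

We can now prove the main result. It says that any spectral approximation problem appears, up to small errors, as a long plateau in the convergence curves for the exponential of an accretive matrix.

\begin{thm}\label{thm:main}
Let $Y\in\F^{d\times d}$ with $\|Y\|_2\le1$, let $\X\subset\F^{d\times d}$ be a nonzero subspace, and let $0<\delta<1$. There is a constant $C=C(Y,\X,\delta)$ with the following property. For every $0<\eps\le1/2$ and every $t\ge C\log^4(1/\eps)$ there is an accretive matrix $A\in\F^{n\times n}$ with $\|A\|_2\le1$ and $n\le Ct/\log(1/\eps)$ such that for $f(z)=e^{-tz}$ and all $m=1,2,\dots,\infty$,
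\begin{align}
\Psi_k^{(m)}(f,A)&\le\mu_m(Y,\X)+\eps&&\mbox{if }k\ge C\log^3(1/\eps),\label{eqn:upper}\\
\Psi_k^{(m)}(f,A)&\ge(1-\delta)^3\mu_m(Y,\X)&&\mbox{if }k\le t/(C\log(1/\eps)).\label{eqn:lower}
\end{align}
\end{thm}

\begin{proof}
In this proof the constants may depend on $Y$, $\X$ and $\delta$. By Corollary~\ref{cor:sing} it suffices to consider finite $m$. Let $X_1,\dots,X_J$ be a basis of $\X$ with $\|X_j\|_2\le1$. Put $\lambda\equiv C_0\log(1/\eps)$ with a sufficiently large constant $C_0$, define $\eta,\theta,\rho,R$ by \eqref{eqn:par}, and let
$$T\equiv t/(2R)=t/(2500\lambda).$$
We have $T\ge\lambda^3$ if $t\ge2500\,C_0^4\log^4(1/\eps)$.

We apply Lemma~\ref{lem:glue} to the links $B_0,\dots,B_J$ of Lemmas~\ref{lem:slow} and~\ref{lem:fast}, with
$$Z_0\equiv Y,\quad\omega_0\equiv1-\delta,\qquad Z_j\equiv X_j,\quad\omega_j\equiv\delta/J\quad(j\ge1),$$
and call the resulting matrix $A_1$. With $G$ from Lemma~\ref{lem:normal} we define
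$$\widetilde A\equiv A_1\oplus G,\qquad A\equiv\widetilde A/(2R).$$
Then $A$ is accretive, $\|A\|_2\le1$, and the order of $A$ is $O(T)$. Moreover, $e^{-tA}=e^{-T\widetilde A}$ and $\mathcal P_k(A)=\mathcal P_k(\widetilde A)$. We may therefore work with the error matrices $h(\widetilde A)$, where $h(z)=e^{-Tz}-p(z)$.

To prove \eqref{eqn:upper}, let $V\in\F^{n\times m}$ with $\|V\|_F=1$ be given, and let $S$ consist of its first $d$ rows. By Lemma~\ref{lem:coef} there is an $x\in\F^J$ with $\|x\|_2\le(2/\eps)^C$ such that $Z\equiv Y-\sum_jx_jX_j$ satisfies $\|ZS\|_F\le\mu_m+\eps/2$. We choose
$$p\equiv a\omega_0\sum_{j=1}^J\frac{x_j}{\omega_j}\,p_j,\qquad\xi_0\equiv a,\qquad\xi_j\equiv-\frac{a\omega_0x_j}{\omega_j}\quad(j\ge1).$$
This polynomial has coefficients in $\F$ and degree $O(\lambda^3)$. Part (2) of Lemma~\ref{lem:fast} and von Neumann's inequality bound $\|p_j(B_0)\|_2$ and $\|p_j(G)\|_2$ by $\lambda^C\eta$. Hence Lemmas~\ref{lem:slow}--\ref{lem:fast} show that $\|h(G)\|_2$ and the norms $\|h(B_j)-\xi_jE\|_2$, $j=0,\dots,J$, are at most $\lambda^Ce^{-\lambda}(2/\eps)^C$. Here $C$ does not depend on $C_0$, so this bound is at most $\eps/2$ if $C_0$ is large enough. Since $\sum_j\omega_j\xi_jZ_j=a\omega_0Z$, part (2) of Lemma~\ref{lem:glue} yields
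$$\|h(\widetilde A)V\|_F\le|a|\,\omega_0\|ZS\|_F+\eps/2\le\mu_m+\eps.$$

To prove \eqref{eqn:lower}, let $S\in\F^{d\times m}$ with $\|S\|_F=1$ attain the maximum in the definition of $\mu_m(Y,\X)$. With $u$ from Lemma~\ref{lem:normal} and the first unit vector $e_1\in\R^m$ we put
$$V\equiv\begin{bmatrix}\sqrt{1-\delta}\,S\\0\\ \sqrt\delta\,ue_1^T\end{bmatrix}\in\F^{n\times m},$$
so that $\|V\|_F=1$. Let $p$ be any polynomial over $\F$ of degree at most $T$. Since $\mu_m\le1$, we may assume that $\|h(\widetilde A)V\|_F\le1$. The rows belonging to $G$ then give $\|p(G)u\|_2\le\delta^{-1/2}+\eta$. By Lemmas~\ref{lem:slow} and~\ref{lem:normal},
$$|\cn{h(B_0)}|\ge(1-\eta)^2\Big(1-\frac\delta2\Big)-3\eta-\frac9\lambda(\delta^{-1/2}+\eta)\ge1-\delta$$
if $C_0$ is large enough. By part (1) of Lemma~\ref{lem:glue}, the lower left block of $h(A_1)$ has the form $\omega_0\cn{h(B_0)}(Y-X)$ with some $X\in\X$. The last $d$ rows belonging to $A_1$ now show that
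$$\|h(\widetilde A)V\|_F\ge\sqrt{1-\delta}\,(1-\delta)^2\,\|(Y-X)S\|_F\ge(1-\delta)^3\mu_m.$$
Since $\lambda=C_0\log(1/\eps)$ and $T=t/(2500\lambda)$, both bounds hold in the stated ranges of $k$.
\end{proof}

\begin{cor}\label{cor:main}
For every integer $m\ge1$ there is a constant $C$ with the following property. For every $0<\eps\le1/2$ and every $t\ge C\log^4(1/\eps)$ there is a real accretive matrix $A$ with $\|A\|_2\le1$ such that for $f(z)=e^{-tz}$, over $\R$ as well as over $\C$,
\begin{align*}
\Psi_k(f,A)\le\Psi_k^{(m)}(f,A)&\le\eps&&\mbox{if }k\ge C\log^3(1/\eps),\\
\Phi_k(f,A)&\ge0.99&&\mbox{if }k\le t/(C\log(1/\eps)).
\end{align*}
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\delta=1/300$ to Example~\ref{ex:trace} with $d=m+1$. If we use a real basis of $\X$ and a constant $C_0$ that is large enough for both fields, then the construction gives the same real matrix in both cases.
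\end{proof}

We add three remarks on Corollary~\ref{cor:main}.

(1) Since $\|e^{-tA}\|_2\le1$, no polynomial of degree at most $t/(C\log(1/\eps))$ is appreciably better than $p=0$. This stagnation cannot last much longer. For every accretive $A$ with $\|A\|_2\le1$, Taylor's formula with integral remainder gives $\Phi_k\le t^{k+1}/(k+1)!$, which is at most $2^{-k}$ for $k\ge6t$. The stagnation also covers a fixed fraction of the $n-1$ steps after which $\Phi_k$ must vanish.

(2) By Lemmas~\ref{lem:glue} and~\ref{lem:slow}--\ref{lem:fast}, the matrix $e^{-tA}$ is within $\eps$ of a matrix of rank $m+1$, in agreement with Corollary~\ref{cor:sing}. So the low-rank term in that corollary cannot be removed by an increase of the degree that depends only on $k$ and the tolerance.

(3) The matrix $A$ is adapted to $t$ and $\eps$, and the result concerns this one value of $t$ rather than a time interval $[0,t]$. We do not claim that the exponent $3$ is optimal.

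\section{Conclusions}

We compared the max-min and min-max approximation of matrix functions. For every matrix subspace, the max-min value is attained by a single approximation up to an arbitrarily small error and a correction whose rank is less than the dimension of the subspace. For the exponential of an accretive matrix of norm at most one, removing this correction can require a degree proportional to $t$ at a fixed tolerance, although a degree independent of $t$ suffices for each individual vector. Passing to any fixed number of copies does not change this. Consequently, bounds that use one polynomial for all vectors cannot in general describe how well Krylov subspaces approximate $e^{-tA}b$, even in the worst case.

\end{document}
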